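# A note on the number of nodes needed for polynomial optimization on the hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M(n,d,\varepsilon)$ be the least cardinality of a subset of $[-1,1]^d$ on which every polynomial of total degree at most $n$ attains its minimum up to $\varepsilon$ times its range. We prove that $M(n,d,\varepsilon)^{1/d}\sim\sqrt{\pi/(8e)}\;n/\operatorname{artanh}\sqrt\varepsilon$ when both $n$ and $d$ tend to infinity, uniformly for $\varepsilon$ bounded away from $1$. This size is attained by randomly constructed subsets of Chebyshev grids, whereas product grids need exponentially more nodes. For every fixed degree and accuracy we also give explicit sets that satisfy the Chebyshev grid estimate of Piazzon and Vianello with exponentially fewer nodes as $d\to\infty$.

2020 AMS subject classification: 41A17, 41A63, 65K05, 90C26.

Keywords: polynomial optimization, norming sets, hypercube, Chebyshev grids, functions of exponential type.

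## 1 Introduction

This note is about the size of the smallest node set that can replace the hypercube $K=[-1,1]^d$ in total degree polynomial optimization, at a prescribed accuracy.

We write $\mathbb P_n^d$ for the real polynomials in $d$ variables of total degree at most $n$, $\|\cdot\|_X$ for the sup-norm on $X$, and $p_{min},p_{max}$ for the extreme values of $p$ on $K$. The cosine of a vector is taken componentwise. The Chebyshev polynomial of degree $s$ is $T_s$, and the Chebyshev grid of degree $s$ is $X_s=\{\cos(j\pi/s):0\le j\le s\}^d$.

**Definition 1** *The norming constant $c_n(X)\in[1,\infty]$ and the optimization error $E_n(X)$ of a finite nonempty set $X\subset K$ are the best constants in the inequalities*
$$\|p\|_K\le c_n(X)\,\|p\|_X\,,\qquad \min_Xp-p_{min}\le E_n(X)\,(p_{max}-p_{min})\,,\qquad p\in\mathbb P_n^d\,.$$
*For $0<\varepsilon<1$, $M(n,d,\varepsilon)$ is the least cardinality of a set with $E_n(X)\le\varepsilon$.*

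Changing the sign of $p$ shows that $E_n(X)$ also bounds the error on the maximum. If $p_{min}=0$, $p_{max}=1$ and $a=\min_Xp$, the norming inequality for $p-(1+a)/2$ gives $1+a\le c_n(X)(1-a)$. Therefore
$$c_n(X)\le\cosh\theta\quad\Longrightarrow\quad E_n(X)\le\tanh^2(\theta/2)\,.\tag{1}$$

Norming sets for polynomials go back to Ehlich and Zeller [9], and have been widely studied under the name of polynomial meshes since [6]. The work closest to ours is that of Piazzon and Vianello [13]. They proved that, for integers $m\ge2$,
$$c_n(X_{mn})\le\frac1{\cos(\pi/(2m))}\,,\qquad E_n(X_{mn})\le\varepsilon_m=\frac1{\cos(\pi/(2m))}-1\,,\tag{2}$$
so that $M(n,d,\varepsilon)=\mathcal O((n/\sqrt\varepsilon)^d)$ for fixed $d$. Their tool is the formula for the Dubiner distance of the hypercube [5, 8], which gives
$$|\arccos p(\cos t)-\arccos p(\cos u)|\le n\,|t-u|_\infty\,,\qquad p\in\mathbb P_n^d,\ \|p\|_K\le1\,.\tag{3}$$

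The method was later carried over to the sphere, the torus and smooth convex bodies [14, 15]. Dai and Prymak [7] found norming sets with $\mathcal O(n^d)$ points on every convex body, and random meshes were studied in [16]. These papers treat the dimension as fixed.

For growing dimension, Becker, Klein, Slote, Volberg and Zhang [2] obtained dimension-free norming constants on product sets. They also treated subsets with $\mathcal O((1+\delta)^d)$ points, with a constant that grows rapidly with $n$ and $1/\delta$, and showed on the polydisc that exponentially many points are necessary. To our knowledge, the optimal base of the exponential at a given accuracy was not known.

We determine this base asymptotically. Throughout, set
$$\kappa=\sqrt{\frac{\pi}{2e}}=0.7601\ldots\,,\qquad \theta=2\operatorname{artanh}\sqrt\varepsilon\,.$$
Our main result, Proposition 2, implies that
$$M(n,d,\varepsilon)^{1/d}=\bigl(1+\mathcal O(\omega^{1/7})\bigr)\,\frac{\kappa n}{\theta}\qquad\text{as}\quad\omega=\frac{1+\theta}{\min\{n,d\}}\to0\,,\tag{4}$$
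with an absolute implied constant. The same formula holds for the smallest sets with norming constant at most $\cosh\theta$. It does not require $\varepsilon$ to be small. When $\varepsilon$ is small, it saves a factor of about $2.92$ per coordinate over (2). Proposition 3 gives a smaller saving by an explicit construction, for every fixed degree and large $d$.

Inequality (3) asks for a node close to the optimizer in every coordinate. We shall instead average the polynomial over random perturbations of the optimizer. We use two inequalities of Duffin and Schaeffer [3, Sections 6.2 and 11.4]. If $F$ is entire of exponential type at most $\tau$, and is real with $|F|\le A$ on $\mathbb R$, then for $x,y\in\mathbb R$
$$|F(x+\mathrm iy)|\le A\cosh(\tau y)\,,\qquad F'(x)^2+\tau^2F(x)^2\le\tau^2A^2\,.\tag{5}$$
The second contains Bernstein's inequality $|F'|\le\tau A$.

For $\rho>0$, let $W_\rho$ be a random vector of $\mathbb R^d$ with independent components, each having as density the generalized Hermite weight
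$$w_\rho(z)=\frac{|z|^{\rho^2-1}e^{-z^2/2}}{2^{\rho^2/2}\,\Gamma(\rho^2/2)}\,,\qquad z\in\mathbb R\,.$$
In particular, $W_1$ is standard Gaussian. A component $V$ of $W_\rho$ is symmetric, and $V^2$ is chi-squared with $\rho^2$ degrees of freedom. Thus
$$\mathbb EV^{2j}=\prod_{i=0}^{j-1}(\rho^2+2i)\,,\qquad \mathbb Ee^{\lambda V^2}=(1-2\lambda)^{-\rho^2/2}\quad(\lambda<1/2)\,.$$
For $\xi\ge0$, the inequality $2|V|\le\rho+\xi+V^2/(\rho+\xi)$ then gives
$$\mathbb Ee^{\xi|V|}\le e^{\xi(\rho+\xi)/2}(1+\xi/\rho)^{\rho^2/2}\le e^{\rho\xi+\xi^2/2}\,.\tag{6}$$

Our replacement for (3) is the following.

**Proposition 1** *Let $\tau,\gamma>0$, and let $g(z)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot z}$ be a real-valued finite sum, with frequencies $\xi\in\mathbb R^d$ such that $|\xi|_1\le\tau$. If $|g|\le1$ on $\mathbb R^d$ and $g(z_0)=1$, then*
$$\max_{1\le\rho\le1+1/\gamma}|\mathbb E\,g(z_0+W_\rho)|\ge\frac1{\cosh((1+\gamma)\tau)}\,.\tag{7}$$

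**Proof.** The characteristic function of $w_\rho$ at $x\in\mathbb R$ is
$$\Phi(x,\rho)=\sum_{j\ge0}\frac{(-1)^jx^{2j}}{(2j)!}\prod_{i=0}^{j-1}(\rho^2+2i)\,.$$
For complex $\rho$, (6) bounds the sum of the moduli of the terms by $e^{|\rho||x|+x^2/2}$. Hence $\Phi(x,\cdot)$ is even and entire of type at most $|x|$, and $\Phi(x,0)=1$. It follows that
$$F(\rho)=\sum_\xi c_\xi e^{\mathrm i\xi\cdot z_0}\prod_{i=1}^d\Phi(\xi_i,\rho)$$
is even and entire of type at most $\tau$, with $F(0)=1$. For $\rho>0$ we have $F(\rho)=\mathbb Eg(z_0+W_\rho)$, so $F$ is real and bounded by $1$ on $\mathbb R$.

Let $A$ be the left side of (7), let $R=1+1/\gamma$, and take $\delta>\gamma\tau$. The even entire function
$$H(\rho)=F(\rho)\,\frac{\cosh(\delta\sqrt{R^2-\rho^2})}{\cosh(\delta R)}$$
has type at most $\tau+\delta$. Its modulus is at most $A$ on $[1,R]$ and at most $1/\cosh(\delta R)$ on $[R,\infty)$. Apply the first inequality of (5) to the entire function $s\mapsto H(\sqrt{1+s^2})$ at $s=\mathrm i$. We obtain
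$$1=H(0)\le\cosh(\tau+\delta)\,\max\{A,\,1/\cosh(\delta R)\}\,.$$
Since $\delta R>\tau+\delta$, this forces $A\cosh(\tau+\delta)\ge1$. Now let $\delta\downarrow\gamma\tau$. $\square$

**Remark 1** The Gaussian average alone does not give (7). For $g(z)=\cos(\tau z_1)$ and $z_0=0$ it equals $e^{-\tau^2/2}$, which is smaller than $1/\cosh\tau$.

Extrapolation in a parameter of a random perturbation is also used, with different distributions, in [2]. The constant $\sqrt{2\pi e}$ below, and the pairing of a random construction with a volume bound, are familiar from rate-distortion and quantization theory [10].

## 2 Optimization on thinned Chebyshev grids

In this section $0<\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small absolute constant. All implied constants are absolute.

We first show that the vectors $W_\rho$, $\rho\ge1$, avoid sets of small volume, with the same volume threshold as a Gaussian vector.

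**Lemma 1** *If $\rho\ge1$ and $S\subset\mathbb R^d$ is measurable with $\operatorname{vol}(S)\le(e^{-\gamma}\sqrt{2\pi e})^d$, then $\Pr(W_\rho\in S)\le e^{-\gamma^2d/2}$.*

**Proof.** Put $s=2\gamma\le1$ and $a=\rho^2/2\ge1/2$, and define $b$ by $b-\frac12=(1+s)(a-\frac12)$. Then
$$I(a)=\int_{\mathbb R}w_\rho^{1+s}=\frac{(2/(1+s))^b\,\Gamma(b)}{(2^a\Gamma(a))^{1+s}}\,,\qquad
\frac{I'(a)}{I(a)}=(1+s)\bigl(\psi(b)-\psi(a)-\log(1+s)\bigr)\,,$$
where $\psi=\Gamma'/\Gamma$. For $x>1/2$,
$$\psi'(x)=\sum_{j\ge0}\frac1{(x+j)^2}\le\sum_{j\ge0}\frac1{(x+j)^2-1/4}=\frac1{x-1/2}\,.$$
Hence $\psi(b)-\psi(a)\le\log(1+s)$, and $I$ is nonincreasing. Consequently
$$I(a)\le I(1/2)=(2\pi)^{-s/2}(1+s)^{-1/2}\le(2\pi e)^{-s/2}e^{s^2/4}\,.$$
By Hölder's inequality,
$$\Pr(W_\rho\in S)^{1+s}\le\operatorname{vol}(S)^sI(a)^d\le e^{(s^2/4-s\gamma)d}=e^{-\gamma^2d}\,.\quad\square$$

Next we need a periodic set that meets all large superlevel sets of low degree polynomials. Fix
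$$k=\lfloor\gamma^2d\rfloor\,,\qquad\ell=4\gamma^{-3}\,,\qquad Q=[-\ell/2,\ell/2)^d\,,\qquad v=(e^{-2\gamma}\sqrt{2\pi e})^d\,.$$
The binomial theorem gives $\binom{d+k}k\gamma^{2k}\le(1+\gamma^2)^{2d}$, whence
$$2^k\binom{d+k}{k}\le\exp\bigl(\gamma^2d\,(2+\log(2/\gamma^2))\bigr)\le e^{\gamma d}\,.\tag{8}$$

**Lemma 2** *Let $d\ge\gamma^{-7}$. There is a set $Y\subset Q$ with at most $2e^{2\gamma d}\ell^d/v$ points such that $\Lambda=Y+\ell\mathbb Z^d$ meets every set of the form*
$$\{z\in a+Q:P(z)>0\}\,,\qquad a\in\mathbb R^d,\ P\in\mathbb P_k^d\,,\tag{9}$$
*whose volume exceeds $v$.*

**Proof.** We use the $\varepsilon$-net theorem [11] in the form of [4, Appendix A2]. Suppose that a semialgebraic family of subsets of $Q$ cuts at most $\Pi$ different subsets from any $2N$ points, and that $N\ge8/\mu$. Then $N$ independent uniform points of $Q$ miss some member of relative volume greater than $\mu$ with probability at most $2\Pi\,2^{-\mu N/2}$.

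By periodicity we may take $a\in[0,\ell)^d$. Reduction modulo $\ell\mathbb Z^d$ maps (9) onto the set $\{y\in Q:P(y^a)>0\}$, which has the same volume. Here $y^a_i=y_i$ if $y_i\ge a_i-\ell/2$, and $y_i^a=y_i+\ell$ otherwise.

On any $2N$ given points, the maps $y\mapsto y^a$ have at most $(2N+1)^d$ different restrictions. The sets $\{P>0\}$ have Vapnik–Chervonenkis dimension at most $D=\dim\mathbb P_k^d$, and $D\le e^{\gamma d}$ by (8). By Sauer's lemma we can therefore take $\Pi=(2N+1)^{d+D}$.

Choose $\mu=v/\ell^d<1$ and $N=\lceil e^{2\gamma d}/\mu\rceil$. Since $N\le2\ell^d$ and $\ell\le d$, we have $\log(2N+1)\le d^2$. The probability of failure is at most
$$2\exp\bigl(d^2(d+e^{\gamma d})-e^{2\gamma d}/3\bigr)\le e^{-d}\,,$$
because $\gamma d\ge d^{6/7}$ and $d\ge\gamma_0^{-7}$ is large. $\square$

Together with Proposition 1, the two lemmas produce a norming set.

**Lemma 3** *If $0<\theta\le\gamma^7n$ and $1+\theta\le\gamma^7d$, there is a set $X\subset K$ with*
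$$c_n(X)\le\cosh(e^{-\gamma}\theta)\,,\qquad\operatorname{card}(X)\le\bigl(e^{10\gamma}\kappa n/\theta\bigr)^d\,.$$

**Proof.** Put $\theta_1=e^{-\gamma}\theta$, $\theta_2=e^{-2\gamma}\theta$, $\tau=e^{-3\gamma}\theta$ and $\sigma=\tau/n$. Let
$$J=\{j\in\mathbb Z^d:|j|_1\le k\}\,,\qquad\Omega=\bigcup_{j\in J}(\ell j+Q)\,.$$
By (8), $\operatorname{card}(J)\le e^{\gamma d}$. With $\Lambda$ from Lemma 2, define
$$X=\bigl\{\cos(\sigma z):z\in\Lambda\cap([0,\pi/\sigma]^d+\Omega)\bigr\}\,.$$

*Cardinality.* Each box $[0,\pi/\sigma]^d+\ell j+Q$ contains at most $(\pi/(\sigma\ell)+2)^d$ points of any translate of $\ell\mathbb Z^d$. Moreover $2\ell\le\gamma\pi/\sigma$, since $1/\sigma\ge\gamma^{-7}$. Thus
$$\operatorname{card}(X)\le2e^{5\gamma d}\Bigl(\frac{\pi/\sigma+2\ell}{\sqrt{2\pi e}}\Bigr)^d\le2e^{9\gamma d}\Bigl(\frac{\kappa n}\theta\Bigr)^d\le\Bigl(\frac{e^{10\gamma}\kappa n}\theta\Bigr)^d\,.$$

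*Localization.* If $z\in\ell j+Q$, then $|z_i|\ge\ell|j_i|/2$ for every $i$. So $z\notin\Omega$ implies $|z|_1>\ell\gamma^2d/2=2d/\gamma$. Markov's inequality and (6), with $\xi=1$, give
$$\Pr(W_\rho\notin\Omega)\le e^{(\rho+1/2-2/\gamma)d}\le e^{-d}\,,\qquad1\le\rho\le1+1/\gamma\,.\tag{10}$$

*Superlevel sets.* Let $p\in\mathbb P_n^d$ with $\|p\|_K=1$, and put $A=\|p\|_X$. The function $g(z)=p(\cos(\sigma z))$ is bounded by $1$, and its frequencies satisfy $|\xi|_1\le n\sigma=\tau$. After a change of sign if necessary, $g(z_0)=1$ for some $z_0\in[0,\pi/\sigma]^d$.

For $a\in\mathbb R^d$ and $z\in Q$, the function $s\mapsto g(a+sz)$ has type at most $\tau\ell/2$. By Bernstein's inequality, the Taylor polynomial $P$ of degree $k$ of $g$ at $a$ satisfies $|g-P|\le r$ on $a+Q$, where
$$r=\frac{(\tau\ell/2)^{k+1}}{(k+1)!}\le\Bigl(\frac{2e\theta}{\gamma^5d}\Bigr)^{k+1}\le\Bigl(\frac{\theta}{e(1+\theta)}\Bigr)^{k+1}\le\theta^2e^{-\gamma^2d}\,.$$
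Here we used $k+1>\gamma^2d$, $k\ge1$ and $1+\theta\le\gamma^7d$.

Take $a=z_0+\ell j$ with $j\in J$. On $\Lambda\cap(a+Q)$ we have $|g|\le A$, so the set $\{z\in a+Q:P(z)>A+r\}$ misses $\Lambda$. By Lemma 2 its volume is at most $v$. It contains every point of $a+Q$ at which $g>A+2r$. Summing over $j$, we get
$$\operatorname{vol}\{z\in\Omega:g(z_0+z)>A+2r\}\le e^{\gamma d}v=(e^{-\gamma}\sqrt{2\pi e})^d\,.$$
The same bound holds with $-g$ in place of $g$.

*Conclusion.* Let $\zeta=2e^{-\gamma^2d/2}<1$. By Lemma 1 and (10), each of the two events $\pm g(z_0+W_\rho)>A+2r$ has probability at most $\zeta$ when $1\le\rho\le1+1/\gamma$. Since $|g|\le1$ and $(1+\gamma)\tau\le\theta_2$, Proposition 1 yields
$$\frac1{\cosh\theta_2}\le A+2r+(1-A)\zeta\,.$$

Suppose that $A<1/\cosh\theta_1$. The right side increases with $A$, and $1-1/\cosh\theta_1\le\theta^2/2$. Therefore
$$\frac1{\cosh\theta_2}-\frac1{\cosh\theta_1}\le2r+\frac{\theta^2\zeta}2\le3\theta^2e^{-\gamma^2d/2}\,.$$
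The left side is at least $e^{-2\theta}(\theta_1^2-\theta_2^2)/2\ge\gamma\theta^2e^{-2\theta}/2$. As $\theta\le\gamma^7d$ and $d\ge\gamma^{-7}$, it follows that
$$\gamma\le6e^{-\gamma^2d/4}\le6\exp(-\gamma^{-5}/4)\,,$$
which is false for $\gamma\le\gamma_0$. Hence $A\ge1/\cosh\theta_1$. $\square$

For the lower bound we need univariate polynomials with a single zero, at a prescribed point, and almost maximal curvature there.

**Lemma 4** *Let $\nu=\lceil\gamma^{-2}\rceil$, $\alpha=(1-22\gamma)\nu^2/4$ and $\beta=\gamma^9/40$. For every $t\in[\gamma,\pi-\gamma]$ there is $h_t\in\mathbb P_\nu^1$ such that $h_t(\cos t)=0$ and*
$$\min\{\alpha(u-t)^2,\beta\}\le h_t(\cos u)\le1\,,\qquad0\le u\le\pi\,.$$

**Proof.** By symmetry we may assume $t\le\pi/2$. Let $t'=j\pi/\nu$ be the largest multiple of $\pi/\nu$ not exceeding $t$. Then $t-t'\le\pi\gamma^2$ and $t'\ge\gamma/2$. The affine map
$$L(x)=1-\frac{\sin^2(t'/2)}{\sin^2(t/2)}\,(1-x)$$
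sends $[-1,1]$ into itself and $\cos t$ to $\cos t'$. Put
$$h(x)=\tfrac12\bigl(1-(-1)^jT_\nu(L(x))\bigr)\,,\qquad H(u)=h(\cos u)\,.$$
Then $0\le H\le1$, $H(t)=H'(t)=0$, and
$$H''(t)=\frac{\nu^2}2\,\frac{\tan^2(t'/2)}{\tan^2(t/2)}\ge\frac{\nu^2}2\exp\Bigl(-\frac{2(t-t')}{\sin t'}\Bigr)\ge(1-20\gamma)\frac{\nu^2}2\,.$$
Here we used $(\log\tan(u/2))'=1/\sin u$ and $\sin t'\ge\gamma/\pi$.

Bernstein's inequality gives $|H'''|\le\nu^3/2$. By Taylor's formula, $H(u)\ge(1-21\gamma)\nu^2(u-t)^2/4$ for $|u-t|\le\gamma^3$. For the remaining $u\in[0,\pi]$ we have $|\cos u-\cos t|\ge\gamma^3\sin(\gamma/2)\ge\gamma^4/\pi$. Thus
$$h_t(x)=(1-\gamma)h(x)+\gamma(x-\cos t)^2/4$$
has the required properties. $\square$

We can now state the main result.

**Proposition 2** *There are absolute constants $\gamma_0,C>0$ with the following property. Let $n,d\ge1$, $0<\gamma\le\gamma_0$, $0<\varepsilon<1$ and $\theta=2\operatorname{artanh}\sqrt\varepsilon$.*

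*(i) Assume that $\theta\le\gamma^7n$ and $1+\theta\le\gamma^7d$. For every integer $m\ge\pi\cosh\theta/(\gamma\theta)$, the Chebyshev grid $X_{mn}$ has a subset $X$ with*
$$\operatorname{card}(X)\le\Bigl(e^{10\gamma}\,\frac{\kappa n}\theta\Bigr)^d$$
*such that $c_n(X)\le\cosh\theta$ and, for every $p\in\mathbb P_n^d$,*
$$\max\Bigl\{p_{max}-\max_Xp\,,\ \min_Xp-p_{min}\Bigr\}\le\varepsilon\,(p_{max}-p_{min})\,.\tag{11}$$

*(ii) Assume that $1+\theta\le\gamma^7n$, with $d$ arbitrary. If a finite set $X\subset K$ satisfies (11) for every $p\in\mathbb P_n^d$, and in particular if $c_n(X)\le\cosh\theta$, then*
$$\operatorname{card}(X)\ge\Bigl(e^{-C\gamma}\,\frac{\kappa n}\theta\Bigr)^d\,.\tag{12}$$
*If moreover $X$ is a Cartesian product of $d$ subsets of $[-1,1]$, then (12) holds with $\pi/2$ in place of $\kappa$.*

**Proof.** (i) Round the angles of each point of the set in Lemma 3 to the nearest multiples of $\pi/(mn)$. This gives a set $X\subset X_{mn}$ of no larger cardinality.

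The function $\varphi(x)=\arccos(1/\cosh x)$ has derivative $1/\cosh x$ for $x>0$. Hence
$$\varphi(\theta)-\varphi(e^{-\gamma}\theta)\ge\frac{\gamma\theta}{2\cosh\theta}\ge\frac\pi{2m}\,.$$
If $\|p\|_K=1$, Lemma 3 and (3) provide $x\in X$ with
$$\arccos|p(x)|\le\varphi(e^{-\gamma}\theta)+\frac{\pi}{2m}\le\varphi(\theta)\,.$$
Thus $c_n(X)\le\cosh\theta$, and (11) follows from (1).

(ii) Take $\nu,\alpha,\beta$ from Lemma 4, and put
$$s=\lfloor n/\nu\rfloor\,,\qquad b=\frac{\theta^2}{4s^2}\,,\qquad y=\frac n\theta\ge\gamma^{-7}\,.$$
Since $n\ge\gamma^{-7}$, we have $s\nu\ge(1-\gamma)n$ and $s\ge\gamma^2n/2$. It follows that
$$b\le\frac1{\gamma^4y^2}\le\gamma^{10}<\beta\,,\qquad\sqrt{\frac b\alpha}=\frac{1+\mathcal O(\gamma)}y\,,\qquad\frac\beta{2b}\ge\frac{\gamma^{13}y^2}{80}\ge\frac{y^{1/7}}{80}\,.\tag{13}$$

For $t\in U=[\gamma,\pi-\gamma]^d$, let $G_t(x)=\frac1d\sum_ih_{t_i}(x_i)$. This polynomial has degree at most $\nu$, takes values in $[0,1]$ on $K$, and vanishes at $\cos t$. We claim that $G_t\le b$ at some point of $X$.

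Suppose not. Composing with a Chebyshev polynomial, a standard device used for instance in [1], we define
$$p(x)=-T_s\Bigl(\frac{1+b-2G_t(x)}{1-b}\Bigr)\in\mathbb P_n^d\,.$$
Then $p\ge-1$ on $X$, $p_{max}\le1$ and $p_{min}=-c$, where
$$c=T_s\Bigl(\frac{1+b}{1-b}\Bigr)=\cosh\bigl(2s\operatorname{artanh}\sqrt b\bigr)>\cosh\theta\,.$$
This gives $E_n(X)\ge(c-1)/(c+1)>\varepsilon$, a contradiction.

By the claim and Lemma 4, $U$ is covered by the sets
$$S_u=\Bigl\{t\in U:\sum_{i=1}^d\min\{\alpha(u_i-t_i)^2,\beta\}\le bd\Bigr\}\,,\qquad u\in[0,\pi]^d,\ \cos u\in X\,.$$
The indicator of $S_u$ is at most $e^{d/2}\prod_i\exp\bigl(-\min\{\alpha(u_i-t_i)^2,\beta\}/(2b)\bigr)$. By (13), $\pi e^{-\beta/(2b)}\le y^{-2}\le\gamma/y$. Integrating, we find
$$\operatorname{vol}(S_u)\le e^{d/2}\Bigl(\sqrt{2\pi b/\alpha}+\pi e^{-\beta/(2b)}\Bigr)^d\le\Bigl((1+\mathcal O(\gamma))\frac{\sqrt{2\pi e}}y\Bigr)^d\,.$$
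Since $\operatorname{vol}(U)=(\pi-2\gamma)^d$ and $\pi/\sqrt{2\pi e}=\kappa$, this proves (12).

Finally, for $d=1$ the inequality $b<\beta$ shows that $S_u$ has length at most $2\sqrt{b/\alpha}$. So at least $e^{-C\gamma}\pi y/2$ nodes are needed on the interval. This bound applies to each factor of a product set satisfying (11), as one sees by taking polynomials in a single variable. $\square$

**Remark 2** The choice $\gamma=\omega^{1/7}$ gives (4), for the optimization error and for the norming constant alike. In that regime every product grid exceeds the optimal size by a factor of at least $(\sqrt{\pi e/2}-o(1))^d$, where $\sqrt{\pi e/2}=2.066\ldots$

For example, when $n$ and $d$ are large, norming constant $2$ is achieved with $(0.58\,n)^d$ nodes and cannot be achieved with $(0.57\,n)^d$. A product grid needs $(n+1)^d$ nodes just to have a finite norming constant. By an affine change of variables, all these statements hold on any box.

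The sets of Proposition 2 come from a random choice, which succeeds with probability at least $1-e^{-d}$, and they require $n/\theta$ to be large. To compare with (2) for all $n$ and $m$, we add an explicit construction. It rests on the fact that the displacements in (3) may be measured in mean square.

**Lemma 5** *Let $p\in\mathbb P_n^d$ with $\|p\|_K\le1$, and let $t\in\mathbb R^d$. Let $Z$ be a random vector with independent components, each taking finitely many values, such that $\mathbb EZ_i^2\le\sigma^2$ for all $i$. Then*
$$|\arccos\mathbb E\,p(\cos(t+Z))-\arccos p(\cos t)|\le n\sigma\,.$$

**Proof.** Let $D_i$ be the diagonal matrix of the values of $Z_i$, and let $v_i$ be the unit vector of the square roots of their probabilities. Since $|D_iv_i|_2\le\sigma$, there is a real symmetric matrix $B_i$ of norm at most $\sigma$ with $B_iv_i=D_iv_i$. A multiple of a reflection or of the identity will do. The matrix $A_i=D_i-B_i$ satisfies $A_iv_i=0$.

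Write $p(\cos(t+z))=\sum_{|j|_1\le n}c_je^{\mathrm ij\cdot z}$, and set
$$F(s)=\sum_{|j|_1\le n}c_j\prod_{i=1}^dv_i^T\exp\bigl(\mathrm ij_i(A_i+sB_i)\bigr)v_i\,.$$
This function is entire of type at most $n\sigma$, with $F(0)=p(\cos t)$ and $F(1)=\mathbb Ep(\cos(t+Z))$. For real $s$, the spectral theorem shows that $F(s)$ is the mean of $p(\cos(t+\cdot))$ under a product probability measure. So $F(s)\in[-1,1]$. By the second inequality of (5), $\arccos F$ is Lipschitz on $\mathbb R$ with constant $n\sigma$. $\square$

**Proposition 3** *Let $n,d,N\ge1$ be integers, let $q$ be a prime, and assume that*
$$\phi=\frac{\pi n}{2N}\sqrt{\frac{q^2+2}{3q^2}}\le\pi\,.$$
*The set $X\subset X_{qN}$ defined in (14) below satisfies*
$$\operatorname{card}(X)\le(qd)^n(N+1)^d\,,\qquad E_n(X)\le\sin^2(\phi/2)\,.$$
*In particular, for all $n,d\ge1$ and $m\ge2$, the error bound $\varepsilon_m$ of (2) is achieved with at most $(7d)^n(\lceil0.42\,mn\rceil+1)^d$ nodes, in place of $(mn+1)^d$.*

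**Proof.** We use the classical construction of $n$-wise independent variables [12]. Let $\mathbb F$ be a field of characteristic $q$ with $d\le\operatorname{card}(\mathbb F)\le qd$. Fix distinct $a_1,\dots,a_d\in\mathbb F$ and a nonzero $\mathbb Z_q$-linear map $\lambda:\mathbb F\to\mathbb Z_q$. Let $\mathcal S$ be the set of vectors $(\lambda(P(a_i)))_{i\le d}$, where $P\in\mathbb F[x]$ has degree less than $n$. With $s=qN$, put
$$X=\bigl\{\cos(\pi j/s):j\in\mathbb Z^d\cap(-q/2,\,s+q/2]^d,\ j\bmod q\in\mathcal S\bigr\}\,.\tag{14}$$
The set $\mathcal S$ has at most $(qd)^n$ elements, and each corresponds to $(N+1)^d$ vectors $j$. This gives the cardinality bound.

Normalize a nonconstant $p\in\mathbb P_n^d$ so that $p_{max}=1$ and $p_{min}=p(\cos t)=-1$, with $t\in[0,\pi]^d$. Choose $P$ uniformly at random. Let $j_i$ be the integer of the class $\lambda(P(a_i))$ that lies in $(st_i/\pi-q/2,\,st_i/\pi+q/2]$. Then $Z=\pi j/s-t$ satisfies $\cos(t+Z)\in X$.

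Each $j_i$ is uniform on $q$ consecutive integers whose mean is within $1/2$ of $st_i/\pi$. Hence
$$\mathbb EZ_i^2\le\frac{\pi^2}{s^2}\Bigl(\frac{q^2-1}{12}+\frac14\Bigr)=\frac{\phi^2}{n^2}\,.$$
By Lagrange interpolation over $\mathbb F$, any $n$ or fewer of the $Z_i$ are independent. A monomial of $p$ involves at most $n$ variables, so $\mathbb Ep(\cos(t+Z))$ has the same value as it would under full independence. Lemma 5 now gives
$$\min_Xp\le\mathbb Ep(\cos(t+Z))\le-\cos\phi\,,$$
that is, a relative error of at most $(1-\cos\phi)/2=\sin^2(\phi/2)$.

For the last assertion take $q=7$ and $N=\lceil0.42\,mn\rceil$. Then $\phi^2\le\pi^2/(2m^2)$, so $E_n(X)\le\pi^2/(8m^2)<\varepsilon_m$. $\square$

**Remark 3** Since $\lceil0.42\,mn\rceil<mn$, the saving in Proposition 3 is exponential in $d$ for every fixed $n\ge1$ and $m\ge2$.

Part of the gain over (2) needs no thinning. Applying (3) to a polynomial with range $[-1,1]$ already gives $E_n(X_{mn})\le\sin^2(\pi/(4m))$. With respect to this sharper estimate, Proposition 3 asymptotically saves a factor $\sqrt3$ per coordinate.

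Table 1 compares the resulting values of $\operatorname{card}(X)^{1/d}/n$. They are computed from the formulas by letting first $d$, and then $n$ and $q$, tend to infinity. The integrality of $m$ is ignored.

Table 1: Nodes per coordinate and per unit of degree, for relative error $\varepsilon$.

| | formula | $\varepsilon=0.25$ | $0.1$ | $0.01$ | $0.001$ |
|---|---|---|---|---|---|
| full grid, estimate (2) | $\pi/(2\arccos\frac1{1+\varepsilon})$ | 2.44 | 3.66 | 11.15 | 35.14 |
| full grid, Remark 3 | $\pi/(4\arcsin\sqrt\varepsilon)$ | 1.50 | 2.44 | 7.84 | 24.83 |
| Proposition 3 (explicit) | $\pi/(4\sqrt3\arcsin\sqrt\varepsilon)$ | 0.87 | 1.41 | 4.53 | 14.34 |
| Proposition 2 (optimal) | $\kappa/(2\operatorname{artanh}\sqrt\varepsilon)$ | 0.69 | 1.16 | 3.79 | 12.02 |

We close with the limits of these results. The lower bound concerns node sets that are fixed in advance and used through their discrete extrema, so it says nothing about methods that interpolate $p$ or adapt the nodes to it. Formula (4) does not identify the exact constant when $n$ or $d$ stays bounded. We have not tried to optimize $\gamma_0$ or the exponent $1/7$, and no practical gain in two or three variables is claimed.
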